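# Understanding the Limits of Gradient Clipping: The Least Bias of Bounded Updates at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the least bias that any bounded replacement for gradient clipping can have on a sum of $m$ component functions. An update rule may read $b$ component gradients, chosen adaptively and at random, and return any vector of bounded norm. Its error floor is the ratio of gradient norm to noise level above which its mean update is always a descent direction. We prove that the least error floor is of order $b^{-1}\exp(-\Theta(b^2/m))$ for $b<m/2$, and zero for $b\ge m/2$. In particular, the floor $b^{-1/2}$ of ordinary clipping is not optimal, but removing the bias entirely takes exactly half of the data. We also determine the price in speed: for batches up to a small constant fraction of the data, a rule that is $K$ times slower on noiseless gradients can reach the floor $(b\kappa)^{-1/2}\exp(-\Theta(b\kappa/m))$, where $\kappa=\min\{b,\log_2K\}$, and no better. These bounds yield convergence and divergence theorems for incremental gradient methods.

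## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$

with differentiable and possibly nonconvex components. An incremental gradient method with clipping takes steps

$$x_{k+1}=x_k-\alpha_k\,\mathcal C(\hat g_k;\eta),\qquad \mathcal C(g;\eta)=\min\{1,\eta/\|g\|\}\,g, \tag{2}$$

where $\hat g_k$ averages a batch of component gradients at $x_k$. The batches are drawn at random (SGD) or visited cyclically (IGC). Clipping bounds the length of every step, but it changes the mean direction.

Qian et al. (2021) noticed a sharp difference between two and three components. For $m=2$, the sum of the clipped gradients never has negative inner product with $\nabla f$. For $m=3$ it can. They obtained convergence by assuming conditions on the angles and norms of the component gradients, and found experimentally that larger batches improve the angles.

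This leaves two questions. Is the failure caused by formula (2), or by boundedness itself? How much of it can a batch of size $b$ repair? We answer both by allowing an arbitrary bounded rule in place of (2). Let $\sigma$ be the standard deviation of the component gradients. A rule has *error floor* at most $\beta$ if its mean update is a descent direction whenever $\|\nabla f\|>\beta\sigma$. We show the following.

- **When the bias can be removed.** A bounded rule with error floor zero exists if and only if $b\ge m/2$. The contrast between two and three components is the case $b=1$ of this threshold, and no other clipping formula avoids it.

- **How much a larger batch helps.** For every $b<m/2$, the least floor has order $b^{-1}\exp(-\Theta(b^2/m))$. It is quadratically smaller than that of clipping for $b\le\sqrt m$, and falls exponentially in $b^2/m$ afterwards. A signed combination of normalized minibatch gradients attains it.

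- **What a smaller bias costs.** We give matching bounds for the trade-off between floor and speed. When $b\log b\le m$ and $b/m$ is small, a rule that is polynomially slower than clipping gains at most a factor $O(\sqrt{\log b})$ in the floor.

- **Consequences for SGD and IGC.** Under relaxed smoothness, SGD with our rule reaches the floor without any assumption on angles, norms or noise. Conversely, every rule with $b<m/2$ that makes progress on noiseless gradients diverges on a smooth convex problem, in random or cyclic order.

Section 2 discusses earlier work. Section 3.1 gives the bounds on the floor, and Sections 3.2 and 3.3 apply them to SGD and IGC. Section 4 concludes. The longer proofs are in the appendices.

## 2 Related Work

Zhang et al. (2020) introduced relaxed smoothness to explain the benefit of clipping. Chen et al. (2020) showed that the clipping bias can prevent convergence and is harmless under symmetric noise. The two-component inequality of Qian et al. (2021) is a discrete form of that symmetry. Our rule for $b\ge m/2$ is a strictly monotone version of their observation. The new part of the threshold is its necessity.

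The closest quantitative result is due to Koloskova et al. (2023). They proved that clipped SGD with variance $\sigma^2$ has a tight error of order $\min\{\sigma,\sigma^2/\eta\}$. For independent batches with noise above the threshold, this is $\sigma/\sqrt b$. Lobanov and Koloskova (2026) obtained exact convergence under strong growth with constant $\rho$, using batches of size $72(\rho-1)$. Bias has also been established for quantile clipping (Shulgin and Richtárik, 2024) and for a family of minimax one-sample rules (arXiv:2612.49485). Those lower bounds concern specified rules or families. Ours covers every bounded rule, including rules that select their batch adaptively.

An older relative is a theorem of Hoeffding (1977). It implies that a bounded symmetric statistic of an i.i.d. sample, if centered under every distribution of mean zero, is trivial. That statement is qualitative and has no finite-population threshold.

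Bias can also be reduced with information that our rules do not have. One can tune the threshold to the noise and the horizon (see Liu, 2025), or carry information between steps (Elesedy and Hutter, 2023; Khirirat et al., 2023). Our lower bound shows that changing the clipping function alone cannot replace these devices.

Our proofs borrow several ideas. Combining estimates from different sample sizes is the generalized jackknife (Schucany et al., 1971). Symmetrization followed by Markov's inequality is the polynomial method of Nisan and Szegedy (1994), and trade-offs between degree and coefficient size appear in Servedio et al. (2012) and Huang and Viola (2022). The second polynomial in Lemma A.2 follows the small-error search construction of Buhrman et al. (1999); see also Sherstov (2018). Lemma B.2 begins with the cancellation step of majority voting (Boyer and Moore, 1991), which we turn into an identity between averaging operators.

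## 3 Theoretical Analysis

The convergence theorems use two standard assumptions. The bounds on the floor need neither.

- **(A1).** $f(x)\ge f^*$ for all $x$. We write $\Delta=f(x_0)-f^*$.
- **(A2).** $f$ is $C^2$ and $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$, with $L_0>0$ and $L_1\ge0$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For $g=(g_1,\dots,g_m)\in(\mathbb R^n)^m$, set

$$\bar g=\frac1m\sum_i g_i,\qquad \sigma(g)^2=\frac1m\sum_i\|g_i-\bar g\|^2.$$

We write $g(x)=(\nabla f_i(x))_{i\le m}$ and $\sigma(x)=\sigma(g(x))$.

A **rule with batch size $b$ and bound $\eta$** reads at most $b$ of the vectors $g_i$ and returns a vector $U(g)$ with $\|U(g)\|\le\eta$. Each index it selects, and its output, is a Borel function of a random seed and of what it has already read. The rule may depend on $m,n,\eta$. Its mean is $\Phi(g)=\mathbb E\,U(g)$, and the associated SGD method is

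$$x_{k+1}=x_k-\alpha_kU(g(x_k)), \tag{3}$$

with a fresh seed at each step. This includes batch clipping, per-sample clipping, normalized and sign updates, and clipped medians of means. Note that $b$ limits the number of reads in every step, not just on average.

The **error floor** of a rule is the infimum of all $\beta\ge0$ such that

$$\|\bar g\|>\beta\sigma(g)\quad\Longrightarrow\quad\langle\Phi(g),\bar g\rangle>0. \tag{4}$$

One rule must satisfy (4) for all $g$, so it cannot be tuned to the noise level. A rule has **slowdown at most $K$** if

$$\langle\Phi(v,\dots,v),v\rangle\ge\eta\|v\|/K\qquad\text{whenever }\|v\|\ge\eta.$$

Ordinary clipping has slowdown $1$. Let $\beta^*(b,m,K)$ be the infimum of the error floors of rules with batch size $b$ and slowdown at most $K$. Write $\beta^*(b,m)$ for the unrestricted case $K=\infty$. All our bounds are uniform in $n\ge1$ and $\eta>0$.

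### 3.1 How small the bias can be, and when it vanishes

We start with the familiar outlier obstruction for ordinary clipping.

**Example 1.** Let $m\ge4b$, let $j=\lfloor m/(4b)\rfloor$, and let $u$ be a unit vector. Take $j$ gradients equal to $Mu$ and the others equal to $-\eta u$. A uniform batch misses all the large gradients with probability at least $3/4$, so clipping gives $\langle\Phi,u\rangle\le-\eta/2$. As $M\to\infty$, the vector $\bar g$ points along $u$ and $\|\bar g\|/\sigma\to\sqrt{j/(m-j)}$. Thus clipping has floor at least $(8b)^{-1/2}$ for every threshold.

Our main theorem gives the best that any rule can do.

**Theorem 3.1.** *If $m/2\le b\le m$, some rule has error floor zero and slowdown at most $2$. If $1\le b<m/2$, then*

$$\frac cb\,e^{-Cb^2/m}\ \le\ \beta^*(b,m)\ \le\ \frac Cb\,e^{-cb^2/m}. \tag{5}$$

Consequently, the least batch size that permits a floor of at most $\beta\in(0,1]$ is

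$$\Theta\left(\min\left\{m,\ \sqrt{m\log\left(1+\frac1{m\beta^2}\right)}\right\}\right).$$

The next theorem accounts for speed.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le b<m/2$, $K\in[2,\infty]$ and $\kappa=\min\{b,\log_2K\}$. Set*

$$\beta_-=\frac{c}{\sqrt{b\kappa}}\,e^{-Cb\kappa/m},\qquad \beta_+=\frac{C}{\sqrt{b\kappa}}\,e^{-cb\kappa/m}. \tag{6}$$

*Then $\beta^*(b,m,K)\le\beta_+$. If $b\le c_0m$ or $\kappa=b$, then also $\beta^*(b,m,K)\ge\beta_-$.*

Taking $K=\infty$ gives (5). We now treat the three parts of these theorems in turn.

**The case $b\ge m/2$.** Let $\epsilon_i=1$ for the first $\lfloor m/2\rfloor$ indices, $\epsilon_i=-1$ for the last $\lfloor m/2\rfloor$, and $\epsilon_i=0$ for a middle index if there is one. Define

$$G_\pm=\frac1m\sum_i(1\pm\epsilon_i)g_i,\qquad S(v)=\frac{\eta v}{\eta+\|v\|}.$$

The *half-batch rule* returns $S(G_+)$ or $S(G_-)$ with equal probability. It reads $\lceil m/2\rceil$ gradients and has slowdown at most $2$.

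Write $G_\pm=\bar g\pm t$. Since $\sum_i\epsilon_i=0$, we have $\|t\|\le\sigma$. The map $S$ is odd and $C^1$. Its Jacobian is symmetric, with eigenvalues between $\eta^2/(\eta+\|v\|)^2$ and $\eta/(\eta+\|v\|)$. With $a=\|\bar g\|$, it follows that

$$\langle\Phi,\bar g\rangle=\frac12\int_{-1}^1\langle DS(t+s\bar g)\bar g,\bar g\rangle\,ds\ge\int_0^1\frac{\eta^2a^2\,ds}{(\eta+\sigma+sa)^2}=\frac{\eta^2a^2}{(\eta+\sigma)(\eta+\sigma+a)}. \tag{7}$$

This proves the first part of Theorem 3.1.

**A rule for smaller batches.** For a set $B$ of indices, put

$$N(B)=\frac{\sum_{i\in B}g_i}{\sum_{i\in B}\|g_i\|},$$

with $0/0=0$. Choose positive integers $q,d$ with $qd\le b$, and a polynomial $P(z)=\sum_{l=1}^qp_lz^l$ with $P(1)=1$. Draw $qd$ independent uniform indices, and let $B_l$ be the set of distinct indices among the first $ld$. The *extrapolated rule* is

$$U=\frac\eta W\sum_{l=1}^qp_lN(B_l),\qquad W=\sum_l|p_l|. \tag{8}$$

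It has bound $\eta$ and slowdown $W$. Appendix A chooses $P$ so that the mean of (8) is nearly a positive multiple of $\bar g$, and proves the following.

**Proposition 3.3.** *With the notation of Theorem 3.2, there is a rule of the form (8), with batch size $b$ and slowdown at most $2^\kappa$, such that*

$$\langle\Phi(g),\bar g\rangle\ge\frac{\eta}{2^{\kappa+1}}\,\frac{\|\bar g\|^2}{\|\bar g\|+\sigma(g)}\qquad\text{whenever }\|\bar g\|>\beta_+\sigma(g). \tag{9}$$

**An obstruction for every rule.** Appendix B proves the converse without assuming continuity, symmetry or scale invariance.

**Proposition 3.4.** *Let $b<m/2$, and suppose that $b\le c_0m$ or $\kappa=b$. Consider any rule with batch size $b$ such that, for some $v$, the number $\langle\Phi(v,\dots,v),v\rangle$ is positive and at least $\eta\|v\|/K$. Then there are multiples $g_1,\dots,g_m$ of $v$ with*

$$\|\bar g\|>\beta_-\sigma(g)\qquad\text{and}\qquad\langle\Phi(g),\bar g\rangle<0. \tag{10}$$

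Any rule with a finite floor satisfies the positivity condition, by (4) with $\sigma=0$. The two propositions therefore prove Theorem 3.2.

**Comparison with earlier bounds.** For constant $K$ and $b\le c_0m$, Theorem 3.2 extends the $\sigma/\sqrt b$ barrier from clipping to all bounded rules. It also shows that the barrier can be broken, and at what cost. For example, when $b\le\min\{\sqrt m,c_0m\}$, a floor of order $1/b$ is attainable and requires slowdown exponential in $b$. Rule (8) thus identifies what a given batch size permits. We do not claim that it saves computation over using a larger batch.

### 3.2 Convergence of SGD with bounded updates

Inequalities (7) and (9) supply the descent property that Qian et al. (2021) derive from their angle and norm assumptions.

**Theorem 3.5.** *Assume (A1) and (A2), and let $\varepsilon>0$. Consider either of the following.*

1. *The rule of Proposition 3.3 and any $\beta\ge\beta_+$, with*
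$$\mathcal T=\{x:\|\nabla f(x)\|\le\max\{\varepsilon,\beta\sigma(x)\}\},\qquad\gamma=\frac{2^{-\kappa-1}\beta}{1+\beta}.$$
2. *The half-batch rule, assuming $\sigma(x)\le\bar\sigma$ for all $x$, with*
$$\mathcal T=\{x:\|\nabla f(x)\|\le\varepsilon\},\qquad\gamma=\frac{\eta\varepsilon}{(\eta+\bar\sigma)(\eta+\bar\sigma+\varepsilon)}.$$

*With stepsize $\alpha=\gamma\varepsilon/(2\eta(L_0+L_1\varepsilon))$, the expected number of steps before (3) enters $\mathcal T$ is at most*

$$\frac{4\Delta(L_0+L_1\varepsilon)}{\gamma^2\varepsilon^2}.$$

Under strong growth, $\sigma(x)^2\le(\rho-1)\|\nabla f(x)\|^2$. The first case then reaches every accuracy $\varepsilon$ as soon as $\beta_+\sqrt{\rho-1}<1$. Taking $\kappa=b$, batch size $O(\sqrt\rho)$ suffices, compared with $O(\rho)$ in Lobanov and Koloskova (2026), at the cost in speed described above.

The lower bound also applies to the iterates themselves.

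**Theorem 3.6.** *For every rule covered by Proposition 3.4, there are convex components with bounded Hessians such that $f$ has a minimizer, $\sigma(x)$ equals a constant $\sigma$, and the following holds. For all $\bar\alpha>0$ and $p\in(0,1)$, there is a half-space of initial points from which, for any deterministic stepsizes in $(0,\bar\alpha]$ with $\sum_k\alpha_k=\infty$, with probability at least $1-p$,*

$$\|\nabla f(x_k)\|>\beta_-\sigma\quad\text{for all }k,\qquad f(x_k)\to\infty. \tag{11}$$

### 3.3 Convergence of IGC with bounded updates

A *cyclic method* applies deterministic rules $U_1,\dots,U_r$ periodically with a constant stepsize. Its *averaged rule* selects one of them uniformly. The IGC method of Qian et al. (2021) has $r=m$ and $U_i(g)=\mathcal C(g_i;\eta)$. The half-batch threshold holds here as well.

**Theorem 3.7.**

1. *Suppose the averaged rule of a cyclic method is covered by Proposition 3.4. On the corresponding problem from Theorem 3.6, for every stepsize, (11) holds from a half-space of initial points.*

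2. *Assume (A1), (A2) and $\sigma(x)\le\bar\sigma$. Assume also that $f_-=\frac1m\sum_i(1-\epsilon_i)f_i$ satisfies (A2). Take $\gamma$ from Theorem 3.5(2), and set*
$$\alpha=\frac{\gamma}{L_0+5\eta L_1+4\eta L_0/\varepsilon}.$$
*The method that alternates $S(G_+)$ and $S(G_-)$ reaches $\|\nabla f\|\le\varepsilon$ within $\Delta/(\alpha\gamma\eta\varepsilon)$ cycles.*

## 4 Concluding Remarks

The bias of clipping cannot be removed by a better formula unless each step reads half of the components. Below that threshold, the least floor has order $b^{-1}\exp(-\Theta(b^2/m))$, and improvements over $b^{-1/2}$ for small batches must be paid for in speed. We have not optimized the constants. We also leave open the exact dependence on a limited slowdown when $c_0m<b<m/2$, although the unrestricted floor is determined throughout that range.

## Appendix A. Proof of Proposition 3.3

Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. We use V. A. Markov's inequality (see Rivlin, 1990) in the following form. If a real polynomial $\sum_ja_jz^j$ has degree at most $\nu$ and absolute value at most $1$ on $[0,1]$, then $|a_j|\le2^jT_\nu^{(j)}(1)/j!$. Since $T_\nu^{(j)}(1)\le\nu^{2j}/(2j-1)!!$, this gives

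$$\sum_j|a_j|\le T_\nu(3)\le6^\nu,\qquad |a_j|\le\frac{(2\nu)^{2j}}{(2j)!}\le\left(\frac{e\nu}j\right)^{2j}\quad(j\ge1). \tag{12}$$

Write $a=\|\bar g\|>0$, $\sigma=\sigma(g)$ and $\bar r=\frac1m\sum_i\|g_i\|$. Then $0<\bar r\le a+\sigma$.

**Lemma A.1.** *For rule (8), define*

$$w_j=P\big((1-j/m)^d\big),\qquad\theta=2\sum_{j=1}^{m-1}|w_j-w_{j+1}|\sqrt{j/m}.$$

*Then*

$$\left\|\frac{W\bar r}{\eta}\,\Phi(g)-\bar g\right\|\le\theta(a+\sigma). \tag{13}$$

*Proof.* Let $u_i=g_i/\|g_i\|$, with $u_i=0$ if $g_i=0$. Give index $i$ an independent exponential clock of rate $\|g_i\|$. Let $\pi(1),\dots,\pi(m)$ be the order in which the clocks ring, with zero gradients placed last. For a fixed nonempty set $B$, the expectation of $u_i$ at its earliest index is $N(B)$. By memorylessness,

$$V_j:=\mathbb E\,u_{\pi(j+1)}=\mathbb E\,N\big([m]\setminus\{\pi(1),\dots,\pi(j)\}\big).$$

Given $\pi$, the set $B_l$ misses the first $j$ indices with probability $(1-j/m)^{ld}$. Therefore

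$$\frac W\eta\Phi=\sum_{j=0}^{m-1}(w_j-w_{j+1})V_j. \tag{14}$$

The coefficients sum to $w_0-w_m=1$, and $V_0=\bar g/\bar r$.

For any set $A$ of size $j$,

$$m\bar r\,\big(N(A^c)-V_0\big)=N(A^c)\sum_{i\in A}\|g_i\|-\sum_{i\in A}g_i.$$

The right side has norm at most $2\sum_{i\in A}\|g_i\|\le2\sqrt{jm}\,(a+\sigma)$, by Cauchy–Schwarz. Hence $\bar r\|V_j-V_0\|\le2\sqrt{j/m}\,(a+\sigma)$. Substituting in (14) proves (13). ∎

**Lemma A.2.** *Let $qd\le m$. There is a polynomial $P$ of degree at most $q$, with $P(0)=0$, $P(1)=1$ and $|P|\le1$ on $[0,1]$, for which*

$$\theta\le\frac{C}{q\sqrt d}\,e^{-cq^2d/m}.$$

*Proof.* We construct $R(z)=P(1-z)$. The Fejér polynomial

$$F_\nu(z)=\frac{1-T_\nu(1-2z)}{2\nu^2z}$$

has degree $\nu-1$ and equals $(\sin\nu\vartheta/(\nu\sin\vartheta))^2$ at $z=\sin^2\vartheta$. Thus $F_\nu(0)=1$ and $0\le F_\nu(z)\le\min\{1,1/(\nu^2z)\}$ on $[0,1]$. Also $F_\nu\ge4/\pi^2$ on $[0,\nu^{-2}]$, so $\int_0^1F_\nu^2\ge1/(7\nu^2)$.

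*Case 1: $q^2d<200m$.* Take $\nu=\lceil q/2\rceil$ and

$$R(z)=\frac{\int_z^1F_\nu^2}{\int_0^1F_\nu^2}.$$

This polynomial has degree $2\nu-1\le q$, decreases from $1$ to $0$, and satisfies $R(z)\le7(1-z)/(\nu^2z)$. Put $w(y)=R(1-(1-y)^d)$. Since $(1-y)^d\le e^{-dy}$, we have $w(y)\le\min\{1,7/(\nu^2dy)\}$. As $w$ is decreasing,

$$\theta\le2\int_0^1\sqrt y\,(-w'(y))\,dy=\int_0^1\frac{w(y)}{\sqrt y}\,dy\le\frac{4\sqrt7}{\nu\sqrt d}.$$

This suffices because $q^2d/m$ is bounded.

*Case 2: $q^2d\ge200m$.* Let $J=\lfloor q^2d/(100m)\rfloor\ge2$ and $z_j=1-(1-j/m)^d$. Since $Jd/m\le1$,

$$\frac{jd}{2m}\le z_j\le\frac{jd}m\qquad(1\le j\le J).$$

For $1\le j<J$, set

$$\nu_j=\lceil z_j^{-1/2}\rceil,\qquad\lambda_j=\frac{1-\cos(\pi/(2\nu_j))}{z_j}\le\frac{\pi^2}8<2.$$

The polynomial $T_{\nu_j}(1-\lambda_jz)$ equals $1$ at $0$, vanishes at $z_j$, and has absolute value at most $1$ on $[0,1]$. With $\nu=\lceil2z_J^{-1/2}\rceil$, define

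$$R(z)=(1-z)\,F_\nu(z)^J\prod_{j=1}^{J-1}T_{\nu_j}(1-\lambda_jz).$$

Then $R(0)=1$, $R(1)=0$, $|R|\le1$ on $[0,1]$, and

$$\deg R\le1+2Jz_J^{-1/2}+2\sum_{j<J}z_j^{-1/2}\le1+6\sqrt{2mJ/d}\le10\sqrt{mJ/d}\le q.$$

We have $w_j=0$ for $1\le j<J$. For $j\ge J$, use $F_\nu(z_j)\le z_J/(4z_j)$. With $y=jd/m$, we also have

$$\frac{1-z_j}{z_j^2}\le\frac{e^{-y}}{(1-e^{-y})^2}\le\frac1{y^2}.$$

Together these give $|w_j|\le4^{-J}(J/j)^2$. Hence

$$\theta\le4\sum_{j=J}^m|w_j|\sqrt{j/m}\le\frac{12J^{3/2}4^{-J}}{\sqrt m}.$$

Since $J$ is within constant factors of $q^2d/m$, the claim follows. ∎

*Proof of Proposition 3.3.* Choose $q=\max\{1,\lfloor\kappa/3\rfloor\}$ and $d=\lfloor b/q\rfloor$. Then $b\kappa/12\le q^2d\le b\kappa$. Lemma A.2 gives

$$\theta\le\bar\theta:=C(b\kappa)^{-1/2}e^{-cb\kappa/m}.$$

If $q=1$, then $P(z)=z$ and $W=1$. Otherwise (12) gives $W\le6^q\le2^\kappa$. Set $\beta_+=16\bar\theta$, and suppose $a>\beta_+\sigma$.

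If $\bar\theta\le1/4$, the right side of (13) is at most $a/2$. Therefore $\langle\Phi,\bar g\rangle\ge\eta a^2/(2W\bar r)$, which implies (9).

If $\bar\theta>1/4$, use (8) with $q=d=1$ instead. This rule returns $\eta u_i$ for a uniform index $i$ and has slowdown $1$. Now $a>4\sigma$ and $\|u_i-\bar g/a\|\le2\|g_i-\bar g\|/a$. Thus $\langle\Phi,\bar g\rangle\ge\eta(a-2\sigma)\ge\eta a/2$, which again implies (9). ∎

## Appendix B. Proof of Proposition 3.4

Let $u=v/\|v\|$. For $t\in\mathbb R^m$, define

$$\phi(t)=\eta^{-1}\langle\Phi(t_1u,\dots,t_mu),u\rangle,\qquad s=\sup_t|\phi(t)|.$$

Then $0<s\le1$ and $s\ge1/K$. Fix $t^\circ$ with $|\phi(t^\circ)|\ge s/2$. Suppose that, for some $\beta>0$,

$$\phi(t)\,\bar t\ge0\qquad\text{whenever }|\bar t|>\beta\sigma(t). \tag{15}$$

It suffices to prove that $\beta\ge c(b\kappa)^{-1/2}e^{-Cb\kappa/m}$. Halving $c$ then gives a value $\beta_-$ for which (15) fails, which is (10).

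We use two consequences of the batch limit.

- **(P1).** $\phi$ is a sum of bounded Borel functions, each depending on at most $b$ coordinates. To see this, split the expectation according to the set of indices read.
- **(P2).** Let $\mu_1,\dots,\mu_m$ be finitely supported complex measures, each with total mass $1$ and total variation at most $V$. Then $|\int\phi\,d(\mu_1\otimes\cdots\otimes\mu_m)|\le V^b$. Indeed, fix the seed and induct on the number of remaining reads. Each new coordinate contributes a factor at most $V$, and unread coordinates integrate to $1$.

The first lemma limits the response of a rule to sparse perturbations, however large they are.

**Lemma B.1.** *Let $\lambda$ be a finitely supported probability distribution on $\mathbb R$. Independently for each coordinate of $t^\circ$, add a draw from $\lambda$ with probability $z$, and otherwise leave it unchanged. Let $F(z)=\sum_ja_jz^j$ be the expected value of $\phi$. With $C_0=16e^3$,*

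$$|a_j|\le s\left(\frac{C_0\,b\max\{\kappa,j\}}{j^2}\right)^j\qquad(j\ge1). \tag{16}$$

*Proof.* By (P1), $\deg F\le b$, so we may assume $j\le b$. Also $|F|\le s$ on $[0,1]$. If $\kappa=b$, (16) follows from (12).

Otherwise $s\ge2^{-\kappa}$. By (P2), $|F(z)|\le(1+2|z|)^b\le e^{2b|z|}$ for complex $z$. Cauchy's estimate on the circle of radius $i/(2b)$ gives $|a_i|\le(2eb/i)^i$.

Let $\nu=\lceil\max\{\kappa,j\}\rceil$ and $z_0=\nu/(4eb)\le1$. On $[0,z_0]$, the terms of degree greater than $\nu$ have total absolute value at most $\sum_{i>\nu}2^{-i}\le s$. The truncation of $F$ to degree $\nu$ is therefore bounded by $2s$ there. Rescaling (12) gives

$$|a_j|\le2s\,z_0^{-j}(e\nu/j)^{2j}=2s\,(4e^3b\nu/j^2)^j.$$

Since $\nu\le2\max\{\kappa,j\}$, this implies (16). ∎

The second lemma is where the fraction one half enters. For a multigraph $\Gamma$ on $[\ell]$ and a scale $M>0$, let

$$Z_\Gamma=\sum_{\{i,j\}\in\Gamma}\xi_{ij}(e_i-e_j),$$

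where $e_i$ are the coordinate vectors and each edge has its own independent uniform variable $\xi_{ij}\in[-M,M]$. The coordinates of $Z_\Gamma$ sum to zero.

**Lemma B.2.** *Let $\ell>2D\ge0$ be integers. There are finitely many multigraphs $\Gamma$ on $[\ell]$ and real coefficients $c_\Gamma$ such that:*

1. *each $\Gamma$ has at most $2\ell$ edges and a connected component with more than $D$ vertices;*
2. *$\sum_\Gamma|c_\Gamma|\le9^\ell$;*
3. *for every $M>0$ and every bounded Borel function $h$ depending on at most $D$ coordinates,*
$$h(0)=\sum_\Gamma c_\Gamma\,\mathbb E\,h(Z_\Gamma). \tag{17}$$

*Proof.* Consider the following procedure. It tests pairs of vertices, and each test may be answered "accept" or "reject" arbitrarily.

First, process the vertices in order using a stack. If the stack is empty, push the new vertex. Otherwise test it against the top vertex. On acceptance, push it. On rejection, remove the top vertex and set the two aside as a pair. This produces $r$ disjoint rejected pairs and a stack of $\ell-2r$ vertices connected by accepted edges. Declare failure if $r>D$.

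Second, process the rejected pairs. For each pair, take the first unmarked stack vertex and test it against both members. If both tests reject, mark that vertex. Let $r'$ count the marked vertices, and declare failure as soon as $r+r'>D$. Until then an unmarked vertex is available, because $\ell-2r-r'\ge\ell-2D>0$.

There are at most $2\ell$ tests. On success, the accepted edges connect the stack to a member of each of $r-r'$ pairs. The resulting component has at least

$$\ell-2r+(r-r')\ge\ell-D>D$$

vertices. On failure, the rejected edges contain $r-r'$ edges and $r'$ triangles, all vertex-disjoint. A set meeting every rejected edge must then have at least $r+r'>D$ vertices.

Define $E_{ij}h(y)=\mathbb E\,h(y+\xi_{ij}(e_i-e_j))$. These operators commute. Applying $I=E_{ij}+(I-E_{ij})$ at every node of the decision tree gives

$$I=\sum_{\text{leaves}}\ \prod_{\text{accepted}}E_{ij}\prod_{\text{rejected}}(I-E_{ij}).$$

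At a failed leaf, some rejected edge avoids all coordinates on which $h$ depends. Its factor annihilates $h$, so failed leaves contribute nothing. At successful leaves, expand the factors $I-E_{ij}$. Each test produces at most three terms, so there are at most $3^{2\ell}$ terms in total, with coefficients $\pm1$. Each term retains all accepted edges of its leaf. Evaluating at $0$ proves the lemma. ∎

We now bound $\beta$ from below.

**Step 1: the range $b\kappa<m/(80C_0)$.** Put $z=1/(5C_0b\kappa)$, so that $mz>16$. Assume $\phi(t^\circ)\ge s/2$; the other sign is symmetric. Apply Lemma B.1 with $\lambda$ concentrated at $-M$. For every $M$,

$$F(z)\ge\frac s2-s\sum_{j\ge1}5^{-j}=\frac s4.$$

Suppose $\beta\le\sqrt{z/2}$. If $j\ge mz/2$ coordinates are perturbed, then as $M\to\infty$ the mean becomes negative and $|\bar t|/\sigma(t)\to\sqrt{j/(m-j)}>\beta$. For sufficiently large $M$, (15) gives $\phi\le0$ on all these finitely many outcomes. By Chebyshev's inequality, the other outcomes have probability at most $4/(mz)<1/4$. Hence $F(z)<s/4$, a contradiction. Thus $\beta>(10C_0b\kappa)^{-1/2}$, as required.

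From now on, assume $b\kappa\ge m/(80C_0)$.

**Step 2: reduction to $\ell=O(b\kappa/m)$ coordinates.** For $\ell\le m$ and $y\in\mathbb R^\ell$, define

$$\Psi(y)=\mathbb E\,\phi\Big(t^\circ+\sum_{l=1}^\ell y_le_{\pi(l)}\Big),$$

where $\pi:[\ell]\to[m]$ is a uniform injection. Let $y^A$ denote $y$ with the coordinates outside $A$ set to zero. Möbius inversion gives

$$\Psi=\sum_{B\subseteq[\ell]}h_B,\qquad h_B(y)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\Psi(y^A).$$

The function $h_B$ depends only on the coordinates in $B$, and $h_B(0)=0$ for $B\ne\varnothing$. We have $\|h_B\|_\infty\le2^{|B|}s$, so $\sum_B\|h_B\|_\infty\le3^\ell s$. By (P1), $h_B=0$ when $|B|>b$.

We claim that, for $j=|B|\ge1$,

$$\|h_B\|_\infty\le s\left(2eC_0\,\frac bm\max\{\kappa/j,1\}\right)^j. \tag{18}$$

Fix $y$. Independently at each coordinate of $t^\circ$, add $y_l$ with probability $z_l$ for $l\in B$, and add nothing with the remaining probability. The expected value of $\phi$ is the polynomial

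$$Q(z)=\Big[\prod_{i=1}^m\Big(I+\sum_{l\in B}z_l\,\partial_{i,l}\Big)\phi\Big](t^\circ),\qquad\partial_{i,l}\phi(t)=\phi(t+y_le_i)-\phi(t).$$

Its coefficient of $\prod_{l\in B}z_l$ is $(m)_jh_B(y)$, where $(m)_j=m!/(m-j)!$. If $Q_j$ is the homogeneous part of degree $j$, the same coefficient equals

$$\sum_{A\subseteq B}(-1)^{j-|A|}Q_j(\mathbf 1_A).$$

The empty set contributes zero. For nonempty $A$, we have $Q_j(\mathbf 1_A)=|A|^ja_j$, where $a_j$ is the coefficient in Lemma B.1 for the uniform distribution on $(y_l)_{l\in A}$. Thus $(m)_j|h_B(y)|$ is at most $(2j)^j$ times the right side of (16). Since $(m)_j\ge(m/e)^j$, (18) follows.

Set $C_1=2eC_0\cdot72^2$ and $c_0=1/C_1$. We choose $\ell$ as follows.

- If $b\le c_0m$, take $\ell=\lceil2C_1b\kappa/m\rceil\le2b<m$. For $|B|\ge\ell/2$, (18) gives $\|h_B\|_\infty\le72^{-\ell}s$.
- If $b>c_0m$, then $\kappa=b$ by hypothesis. Take $\ell=m$. Since $b<m/2$, all $h_B$ with $|B|\ge\ell/2$ vanish.

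In both cases $\ell\le Cb\kappa/m$. Moreover, $\Psi_0=\sum_{|B|<\ell/2}h_B$ satisfies

$$\|\Psi-\Psi_0\|_\infty\le36^{-\ell}s,\qquad|\Psi_0(0)|\ge s/2. \tag{19}$$

**Step 3: hiding a change of sign.** We prove that

$$\beta\ge\frac{27^{-\ell}}{32\,\ell^2\sqrt m}. \tag{20}$$

We may assume $\beta\sqrt m\le1/2$. Apply Lemma B.2 with $D=\lceil\ell/2\rceil-1$. Fix one of its graphs $\Gamma$ and a vertex $i$ in a component with more than $D$ vertices. Put

$$\tau=8\ell M\beta\sqrt m.$$

The vector $y=Z_\Gamma\pm\tau e_i$ has coordinate sum $\pm\tau$ and norm at most $3\ell M+\tau$. Each vector $t$ averaged in $\Psi(y)$ therefore satisfies

$$m\bar t=m\bar t^\circ\pm\tau,\qquad m\beta\sigma(t)\le\beta\sqrt m\,\|t\|\le\tfrac12\|t^\circ\|+\tfrac78\tau.$$

Choose $M$ so large that $\tau/8>m|\bar t^\circ|+\|t^\circ\|/2$. This choice does not depend on $\Gamma$. By (15),

$$\Psi(Z_\Gamma+\tau e_i)\ge0\ge\Psi(Z_\Gamma-\tau e_i). \tag{21}$$

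These shifts have little effect on the expectation of $\Psi_0$. If $|B|\le D$, the component of $i$ contains a vertex $i'\notin B$. For $h_B$, a shift by $\tau e_i$ is the same as a shift by $\tau(e_i-e_{i'})$. The latter is obtained by shifting the variables $\xi$ along a path from $i$ to $i'$, each by $\pm\tau$. The total variation distance between the original and shifted variables is at most $\ell\tau/(2M)$. Summing over $B$ gives

$$\big|\mathbb E\Psi_0(Z_\Gamma\pm\tau e_i)-\mathbb E\Psi_0(Z_\Gamma)\big|\le\frac{\ell\tau}M\,3^\ell s=8\ell^23^\ell\beta\sqrt m\,s.$$

Together with (19) and (21), this yields

$$|\mathbb E\Psi_0(Z_\Gamma)|\le s\big(36^{-\ell}+8\ell^23^\ell\beta\sqrt m\big).$$

Finally, apply (17) to each term of $\Psi_0$ and divide by $s$:

$$\frac12\le9^\ell\big(36^{-\ell}+8\ell^23^\ell\beta\sqrt m\big)\le\frac14+8\ell^227^\ell\beta\sqrt m.$$

This is (20). Since $\ell\le Cb\kappa/m$ and $m\le80C_0b\kappa$, it implies $\beta\ge c(b\kappa)^{-1/2}e^{-Cb\kappa/m}$. ∎

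## Appendix C. Proofs of Theorems 3.5–3.7

Under (A2), Grönwall's inequality shows that $L_0+L_1\|\nabla f\|$ grows by a factor at most $e^{L_1r}$ along a segment of length $r$. Hence, when $L_1\|y-x\|\le1/2$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2. \tag{22}$$

*Proof of Theorem 3.5.* Let $x_k\notin\mathcal T$ and $a=\|\nabla f(x_k)\|>\varepsilon$. In the respective cases, (9) and (7) give $\langle\Phi,\nabla f(x_k)\rangle\ge\gamma\eta a$. We have $L_1\alpha\eta\le1/2$ and $L_0+L_1a\le(L_0+L_1\varepsilon)a/\varepsilon$. By (22),

$$\mathbb E[f(x_{k+1})\mid x_k]\le f(x_k)-\frac{\alpha\gamma\eta a}2\le f(x_k)-\frac{\gamma^2\varepsilon^2}{4(L_0+L_1\varepsilon)}.$$

Sum up to the minimum of the entrance time and a fixed horizon, apply (A1), and let the horizon tend to infinity. ∎

*Proof of Theorem 3.6.* Take $g$ from (10), and put $a=\|\bar g\|$, $u=\bar g/a$ and $\delta=-\langle\Phi(g),u\rangle>0$. Let $\psi$ be a smooth convex function with $\psi(y)=y$ for $y\ge0$ and $\psi'(y)=-1$ for $y\le-1$. Define

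$$f_i(x)=\langle g_i-\bar g,x\rangle+a\,\psi(\langle u,x\rangle).$$

These components are convex with bounded Hessians, their average has a minimizer, and $\sigma(x)=\sigma(g)$ everywhere. On the half-space $H=\{x:\langle u,x\rangle\ge0\}$, we have $g(x)=g$ and $f(x)=a\langle u,x\rangle$.

Consider the walk $y_{k+1}=y_k-\alpha_k\langle U(g),u\rangle$, with $y_0=\langle u,x_0\rangle>0$ and the same seeds as (3). It agrees with $\langle u,x_k\rangle$ until the iterates leave $H$. Set $\lambda=\delta/(\bar\alpha\eta^2)$. By Hoeffding's lemma,

$$\exp\Big(-\lambda\Big(y_k-y_0-\frac\delta2\sum_{j<k}\alpha_j\Big)\Big)$$

is a nonnegative supermartingale starting at $1$. Its maximal inequality shows that, with probability at least $1-e^{-\lambda y_0}$, we have $y_k\ge\frac\delta2\sum_{j<k}\alpha_j$ for all $k$. On this event the iterates stay in $H$ and satisfy (11). Take $y_0\ge\lambda^{-1}\log(1/p)$. ∎

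*Proof of Theorem 3.7.* For part 1, use the preceding problem for the averaged rule. Inside $H$, a full cycle increases $\langle u,x\rangle$ by $\alpha r\delta$. Within a cycle it decreases by at most $\alpha r\eta$. Thus (11) holds whenever $\langle u,x_0\rangle\ge\alpha r\eta$.

For part 2, the bound $\|DS(v)\|\le\eta/(\eta+\|v\|)$ and (A2) for $f_-$ show that $S\circ\nabla f_-$ is $(L_0+\eta L_1)$-Lipschitz. One cycle from $x$ therefore ends at

$$x^+=x-2\alpha\Phi(g(x))+\zeta,\qquad\|\zeta\|\le\alpha^2\eta(L_0+\eta L_1),\qquad\|x^+-x\|\le2\alpha\eta.$$

The stepsize satisfies $2\alpha\eta L_1\le1/2$. If $a=\|\nabla f(x)\|>\varepsilon$, then (7) and (22) give

$$f(x^+)-f(x)\le-2\alpha\gamma\eta a+\alpha^2\eta a\left(L_0+5\eta L_1+\frac{4\eta L_0}\varepsilon\right)=-\alpha\gamma\eta a.$$

By (A1), this can occur for at most $\Delta/(\alpha\gamma\eta\varepsilon)$ consecutive cycles from $x_0$. ∎
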